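\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\Ab}{\mathbf{A}}\newcommand{\Gb}{\mathbf{G}}\newcommand{\Ib}{\mathbf{I}}
\newcommand{\Jb}{\mathbf{J}}\newcommand{\Mb}{\mathbf{M}}\newcommand{\Ob}{\mathbf{O}}
\newcommand{\Rb}{\mathbf{R}}\newcommand{\Sm}{\mathbf{S}}\newcommand{\Ub}{\mathbf{U}}
\newcommand{\Vb}{\mathbf{V}}\newcommand{\Wb}{\mathbf{W}}\newcommand{\Xb}{\mathbf{X}}
\newcommand{\Yb}{\mathbf{Y}}\newcommand{\Zb}{\mathbf{Z}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\bOmega}{\boldsymbol{\Omega}}\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\cA}{\mathcal{A}}\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}\newcommand{\cU}{\mathcal{U}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\frob}[1]{\lVert#1\rVert_{\mathrm F}}
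\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Tight Lower Bounds for Gradient Descent and Nesterov's Accelerated Gradient on Rectangular Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much tuning can improve gradient descent (GD) and Nesterov's accelerated gradient (NAG) on rectangular matrix factorization. Let the target $\Ab$ have rank $r$ and condition number $\kappa$, let the factors have width $d$, and put $k=d/(d-r+1)$. From the unbalanced initialization $\Xb_0=c\Ab\bPhi$, $\Yb_0=0$ with $c$ large, Xu et al.\ (2024) give iteration bounds $O(k^2\kappa^2\log\frac1\epsilon)$ for GD and $O(k\kappa\log\frac1\epsilon)$ for NAG, and conjecture that both are tight. We prove lower bounds that match in all three factors. They hold for every step size and every momentum in $[0,1]$, provided that the run stops at a linearly stable point. Before that point the loss may spike and the factors may move far from initialization. The bounds extend to heavy ball and to schedules chosen in hindsight: varying the step size by a factor $\rho$ gains at most a factor $\rho$ for GD and $\sqrt\rho$ with momentum. We also show that, at a constant step size, no choice of the scale $c$ brings GD below $\Omega(\kappa)$ iterations or momentum below $\Omega(\sqrt\kappa)$. The hard instances have rank polynomial in $\kappa$ and $1/\epsilon$.
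\end{abstract}

\section{Introduction}\label{sec:intro}
In convex optimization, lower bounds tell us when further tuning of a first-order method is pointless. For the nonconvex problems used as models of neural network training, few such bounds are known. A basic case is rectangular matrix factorization:
\begin{align}\label{eq:MF}
\min_{\Xb\in\RR^{m\times d},\,\Yb\in\RR^{n\times d}} f(\Xb,\Yb)=\frac12\frob{\Xb\Yb^\top-\Ab}^2,
\end{align}
where $\Ab$ has rank $r\le d$ and condition number $\kappa$.

From small random initialization, GD solves \eqref{eq:MF} in a number of iterations that scales as $\kappa^4$ \citep{ye2021}, later improved to $\kappa^3$ \citep{jiang2023}. Building on \citet{ward2023}, \citet{xu2024} start instead from
\begin{align}\label{eq:init}
\Xb_0=c\Ab\bPhi,\qquad \Yb_0=0,
\end{align}
where $\bPhi\in\RR^{n\times d}$ has i.i.d.\ $\mathcal N(0,1/d)$ entries and $c$ is large. With $k=d/(d-r+1)$, their bounds for relative error $\epsilon$ are $O(k^2\kappa^2\log\frac1\epsilon)$ for GD and $O(k\kappa\log\frac1\epsilon)$ for NAG. In their Remark 2 they conjecture that both are tight.

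The conjecture is easy in the limit where $\Xb$ is frozen, because the problem is then quadratic. But when $c$ is polynomial in $\kappa$, a step size a constant factor above the initial stability threshold ends this regime within $O(\log\kappa)$ iterations. The run need not diverge afterwards. It can ``catapult'' to a flatter region \citep{lewkowycz2020,wang2022}, possibly along a chaotic path \citep{liang2025}. For logistic regression, an unstable phase is known to accelerate constant-step GD \citep{wu2024}. This leaves two questions.

Q1: {\it Can another step size or momentum, stable at initialization or not, beat these rates?}

Q2: {\it How much more can be gained by scheduling the parameters or by changing $c$?}

$\bullet$ \textbf{Main Results}. The answer to Q1 is no, for all runs that stop at a linearly stable point. On one explicit family of targets, GD needs $\Omega(k^2\kappa^2\log\frac1\epsilon)$ iterations (Theorem~\ref{thm:GD}) and NAG needs $\Omega(k\kappa\log\frac1\epsilon)$ (Theorem~\ref{thm:NAG}). This proves the conjecture, and does so for a much larger class than the two tuned algorithms. The second bound also covers heavy ball and arbitrary momentum schedules, including restarts. Our condition on $c$ is weaker than those of \citet{xu2024}, and Proposition~\ref{prop:upper} gives matching upper bounds under the same condition, up to a constant.

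For Q2, step sizes that range over a factor $\rho$ lower the two bounds by at most $\rho$ and $\sqrt\rho$. Changing $c$ can at best halve the exponents of $\kappa$ (Theorem~\ref{thm:scale}). Table~\ref{tab} collects the results.

$\bullet$ \textbf{Additional Related Work}. \citet{jain2017} prove an $\Omega(\kappa)$ bound for fixed-step GD on the matrix square root problem from a chosen starting point. For symmetric factorization, \citet{ma2026} record $\Omega(\kappa\log\frac1\epsilon)$ for GD as folklore and prove $\Omega(\kappa)$ for sign descent. \citet{xiong2024} show that overparameterization slows GD from small initialization. We know of no earlier lower bound for the random initialization \eqref{eq:init}. An oracle bound in the style of \citet{nemirovski1983} is impossible, since one preconditioned step from \eqref{eq:init} solves \eqref{eq:MF} exactly \citep{li2024}. Some restriction on the method is therefore necessary.

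Two earlier ideas enter our proof. \citet{lewkowycz2020} observed that, for a scalar output, the weight norm grows once the step size exceeds four over the curvature. \citet{liang2025} find the exact critical step size for scalar targets and for orthogonal initializations. Lemma~\ref{lem:step} is a cruder statement of this kind that needs no orthogonality and passes to momentum. The second idea is that a rank-one change of a matrix alters a function of that matrix essentially within a Krylov space \citep{beckermann2018}. Lemma~\ref{lem:cone} is a version for a nonlinear iteration, in the spirit of the propagation bounds of \citet{lieb1972}.

\begin{table}[htb]
\caption{Iteration counts from initialization \eqref{eq:init}. Here $\mu=\sigma_r^2(\Xb_0)$, and $\rho$ is as in Definition~\ref{def:tame}. In the first row, $j=2$ for GD and $j=1$ for NAG.}\label{tab}
\centering\small
\begin{tabular}{llll}
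\toprule
Result & Scale & GD & Momentum\\
\midrule
\citet{xu2024} & $\mu\gtrsim\cond^j(\Xb_0)\frob\Ab$ & $O(k^2\kappa^2\log\frac1\epsilon)$ & $O(k\kappa\log\frac1\epsilon)$\\
Proposition~\ref{prop:upper} & $\mu\gtrsim\frob\Ab$ & $O(k^2\kappa^2\log\frac1\epsilon)$ & $O(k\kappa\log\frac1\epsilon)$\\
Theorems~\ref{thm:GD}, \ref{thm:NAG} & $\mu\ge\frob\Ab$ & $\Omega(\rho^{-1}k^2\kappa^2\log\frac1\epsilon)$ & $\Omega(\rho^{-1/2}k\kappa\log\frac1\epsilon)$\\
Theorem~\ref{thm:scale} & any $c>0$ & $\Omega(\kappa/\rho)$ & $\Omega(\sqrt{\kappa/\rho})$\\
\bottomrule
\end{tabular}
\end{table}

$\bullet$ \textbf{Notations}. We write $\norm\cdot$ for the Euclidean and spectral norms, $\frob\cdot$ for the Frobenius norm, $\sigma_i(\cdot)$ for singular values in decreasing order, and $\cond(\cdot)$ for the ratio of the extreme nonzero ones. The first coordinate vector is $e_1$. A pair $(\Xb,\Yb)$ is identified with the $(m+n)\times d$ matrix that stacks $\Xb$ over $\Yb$. The \emph{sharpness} at a point is the largest eigenvalue $\lambda_{\max}(\nabla^2f)$ there. The constant $c_0\le1$ is universal and small, and $C_0$ is universal and large. The letter $C$ denotes universal constants that do not depend on these two.

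\section{Results for Matrix Factorization}\label{sec:MF}
We first fix the class of methods. Let $\Zb_{-1}=\Zb_0=(\Xb_0,\Yb_0)$ be given by \eqref{eq:init}, and iterate
\begin{align}\label{eq:method}
\Wb_t=\Zb_t+\gamma_t(\Zb_t-\Zb_{t-1}),\qquad
\Zb_{t+1}=\Zb_t+\beta_t(\Zb_t-\Zb_{t-1})-\eta_t\nabla f(\Wb_t),
\end{align}
with $\eta_t>0$ and $0\le\gamma_t\le\beta_t\le1$. GD is the case $\beta_t=\gamma_t=0$, NAG is $\gamma_t=\beta_t$, and heavy ball is $\gamma_t=0$. We write $\Wb_t=(\Xb_t,\Yb_t)$ and $\Rb_t=\Xb_t\Yb_t^\top-\Ab$. A \emph{run} of length $T\ge1$ outputs $\Wb_T$, which is $\Zb_T$ if $\gamma_T=0$. The parameters may depend on $\Ab$ and $\bPhi$ in any way.

\begin{definition}[Tame run]\label{def:tame}
Let $\bar\eta=\max_{t<T}\eta_t$ and $\rho\ge1$. A run is $\rho$-tame if
\[
\bar\eta\le\rho\min_{t<T}\eta_t\qquad\text{and}\qquad\bar\eta\,\lambda_{\max}(\nabla^2f(\Wb_T))\le6\rho.
\]
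\end{definition}

The second condition involves only the output. With constant parameters, linear stability of \eqref{eq:method} requires $\eta\lambda_{\max}\le2(1+\beta)/(1+2\gamma)\le4$. Thus every constant-parameter run that stops at a linearly stable point is $1$-tame, whatever happens along the way. Our hard instances have one large singular value and many small ones.

\begin{assumption}[Hard instance]\label{asm}
The nonzero singular values of $\Ab$ are $\sigma_1(\Ab)=1$ and $\sigma_2(\Ab)=\dots=\sigma_r(\Ab)=1/\kappa$, and the width satisfies $r\le d\le2r-2$.
\end{assumption}

These widths correspond to $k\ge2$. Larger widths change $k$ by at most a factor of two. In this section the scale $c$ is only required to satisfy
\begin{align}\label{eq:scale}
\sigma_r^2(\Xb_0)\ge\frob\Ab.
\end{align}
The proofs of \citet[Appendices B.6 and C.4]{xu2024} take $c$ so large that \eqref{eq:scale} holds with a spare factor $\cond^2(\Xb_0)$ for GD and $\cond(\Xb_0)$ for NAG.

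\subsection{Gradient Descent}
\begin{theorem}[GD lower bound]\label{thm:GD}
Let Assumption~\ref{asm} hold. Let $0<\epsilon\le10^{-5}$, put $K=\kappa\min\{k,1/\epsilon\}$, and suppose $r\ge C_0K^6/\epsilon$. With probability at least $1-2e^{-\sqrt r/2}$ over $\bPhi$, the following holds for all $c$ satisfying \eqref{eq:scale} and all $\rho\ge1$. Every $\rho$-tame GD run with $\frob{\Rb_T}\le\epsilon\frob\Ab$ has
\[
T\ge c_0\,\frac{K^2}{\rho}\log\frac1\epsilon.
\]
\end{theorem}

For $\rho=1$ and $\epsilon\le1/k$, this is the conjectured bound $\Omega(k^2\kappa^2\log\frac1\epsilon)$. A single event covers all step sizes, so choosing them after seeing $\bPhi$ does not help. At $d=r$ we have $K=\kappa/\epsilon$, which rules out a dimension-free linear rate under exact parameterization.

\subsection{Nesterov's Accelerated Gradient}
\begin{theorem}[Momentum lower bound]\label{thm:NAG}
Under the hypotheses of Theorem~\ref{thm:GD} and on the same event, every $\rho$-tame run of \eqref{eq:method} with $\frob{\Rb_T}\le\epsilon\frob\Ab$ has
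\[
T\ge c_0\,\frac{K}{\sqrt\rho}\log\frac1\epsilon.
\]
\end{theorem}

For $\rho=1$, both theorems are attained as soon as \eqref{eq:scale} holds with a constant to spare.

\begin{proposition}[Matching upper bounds]\label{prop:upper}
Let $\Ab$ be any matrix of rank $r\le d$. Put $L=\sigma_1^2(\Xb_0)$, $\mu=\sigma_r^2(\Xb_0)$ and $\chi=4\cond(\Xb_0)$, and suppose $\mu\ge C_0\frob\Ab$. Then GD with $\eta=\frac1{4L}$, and NAG with $\eta=\frac1{4L}$ and $\beta=\frac{\chi-1}{\chi+1}$, are $1$-tame and satisfy
\[
\frob{\Rb_t}\le4\Bigl(1-\frac1{4\Theta}\Bigr)^t\frob\Ab,
\]
where $\Theta=\chi^2$ for GD and $\Theta=\chi$ for NAG.
\end{proposition}

For large $r$, $\cond(\Xb_0)=O(k\kappa)$ with probability at least $0.99$ \citep[Proposition 1]{xu2024}. So constant-parameter NAG is worst-case optimal, up to a constant, among all $O(1)$-tame runs. The rates in Proposition~\ref{prop:upper} are those of \citet{xu2024}, and only the weaker condition on $c$ is new. Appendix~\ref{app:upper} gives an independent proof.\footnote{Lemma 4 of \citet{xu2024} is stated as a norm contraction, whereas its proof bounds a spectral radius. The norm bound fails on vectors of the form $(u,0)$. Nothing here relies on that lemma.}

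\begin{remark}
The following example shows why we constrain the output. Take $\Ab=\diag(1,1/\kappa)$ with $\kappa\ge2$, and replace $\bPhi$ by the identity. GD with $\eta=\kappa^2/c^2$ solves the second coordinate in one step. After two steps, the residual in the first coordinate is
\[
(\kappa^2-1)\bigl(1-\kappa^2+\eta^2\kappa^2(\kappa^2-2)\bigr).
\]
This vanishes for one value of $c$, which satisfies \eqref{eq:scale}. Constant-step GD then terminates in two steps, but at a minimizer with $\eta\lambda_{\max}\ge\kappa^2$, where each further step can multiply a rounding error by about $\kappa^2$.
\end{remark}

\section{Proof Sketch for Lower Bounds}\label{sec:sketch}
The proof has two parts. First, the large singular value limits the step size, even if the run catapults. Second, any instability that it causes reaches the other directions only gradually. Most of those directions follow scalar recursions, which are slow because the step size is limited. We never need to describe the unstable part of the trajectory. Complete proofs are in the appendix.

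To treat both theorems together, put $p=1$ for GD and $p=2$ for general runs of \eqref{eq:method}, and set
\[
\sigma=1/\kappa,\qquad N=\rho T^p,\qquad H=2\bar\eta T^p.
\]
Let $\Ab=\Ub\bSigma\Vb^\top$ be a compact singular value decomposition. Write $\Vb^\top\bPhi=\bOmega\Ob$, where $\bOmega\in\RR^{r\times r}$ is positive semidefinite and $\Ob\in\RR^{r\times d}$ has orthonormal rows. The update preserves the form $(\Ub\hat\Xb\Ob,\Vb\hat\Yb\Ob)$, and the $r\times r$ matrices $(\hat\Xb,\hat\Yb)$ follow \eqref{eq:method} with target $\bSigma$. The norms of iterates and residuals are unchanged. From Section~\ref{sec:slow} on we use these coordinates and drop the hats, so that
\begin{align}\label{eq:reduced}
\bSigma=\sigma\Ib+(1-\sigma)e_1e_1^\top,\qquad\Xb_0=\kappa\bSigma\Sm,\qquad\text{where }\Sm=c\sigma\bOmega.
\end{align}
Randomness enters only through the following event.

\begin{proposition}\label{prop:sketch}
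Let $C_0\le r\le d\le2r-2$. With probability at least $1-2e^{-\sqrt r/2}$:
\begin{itemize}
\item[(i)] $\norm{\bOmega e_1}^2\ge1/2$, and hence $\norm{\Xb_0}^2\ge c^2/2$ under Assumption~\ref{asm};
\item[(ii)] every interval $I\subseteq[1/k,1]$ contains at least $r(|I|/3-2r^{-1/4})$ eigenvalues of $\bOmega$;
\item[(iii)] at least $r-r^{3/4}$ eigenvalues of $\bOmega$ are at most $2$.
\end{itemize}
\end{proposition}

\subsection{Bounding the Step Size}\label{sec:step}
A catapult stabilizes a large step size by shrinking the factors. The next lemma shows that they can hardly shrink once the step size passes a universal threshold.

\begin{lemma}[One large step]\label{lem:step}
For any $\Ab$, any $\Zb$ and any $\eta$ with $\eta\norm\Zb^2\ge6$,
\[
\norm{\Zb-\eta\nabla f(\Zb)}^2\ge\norm\Zb^2-5\norm\Ab.
\]
\end{lemma}

Momentum is an extrapolation and the squared spectral norm is convex, so this estimate passes to \eqref{eq:method}. A condition on the output then controls the entire trajectory.

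\begin{lemma}[Trajectory bound]\label{lem:norm}
For any $\Ab$, every $\rho$-tame run satisfies
\[
\bar\eta\norm\Ab\le12\rho\qquad\text{and}\qquad\max_{t\le T}\norm{\Zb_t}^2\le\frac{12\rho}{\bar\eta}+20\norm\Ab T^p.
\]
\end{lemma}

On the hard instance, $t=0$ and Proposition~\ref{prop:sketch}(i) give $c^2/2\le12\rho/\bar\eta+20T^p$. If $c^2\ge80T^p$, this yields $\bar\eta c^2\le48\rho$. Together with $\bar\eta\le12\rho$, we obtain
\begin{align}\label{eq:H}
H\le24N\quad\text{always},\qquad H\le96N/c^2\quad\text{if }c^2\ge80T^p.
\end{align}

\subsection{Isolating the Slow Directions}\label{sec:slow}
Run \eqref{eq:method}, with the same numerical parameters, on the scalar function $\frac12(xy-\sigma)^2$ from the point $(\zeta,0)$. Let $(x_t(\zeta),y_t(\zeta))$ be the analogue of $\Wb_t$, and put $q_t=x_ty_t-\sigma$. These are real polynomials in $\zeta$, and $q_t(0)=-\sigma$. Their degrees can grow exponentially with $t$, so the usual degree argument for quadratics is unavailable. We bound them on a complex disc instead.

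\begin{lemma}[Scalar dynamics]\label{lem:scalar}
Let $a>0$, $u=(4Ha^2)^{1/p}$ and $\theta=2H\sigma e^{2u}$, and suppose $\theta\le1$. For all $t\le T$ and all complex $|\zeta|\le a$,
\[
|x_t-\zeta|\le a\theta,\qquad|y_t|\le a\theta,\qquad|q_t+\sigma|\le\sigma u^pe^u,\qquad|q_t|\le\sigma e^{2u}.
\]
\end{lemma}

Without the rank-one term in \eqref{eq:reduced}, we would have $\Rb_t=q_t(\Sm)$ exactly. To follow the influence of that term, let $\cE$ be the span of the eigenvectors of $\Sm$ with eigenvalue at most $a/2$. For an integer $\ell\ge2$, define the decreasing subspaces
\[
\cU_t=\{v\in\cE:\ e_1^\top\Sm^iv=0\text{ for }0\le i\le1+t\ell\}.
\]
Each iteration gives up at most $\ell$ dimensions. In return, the error on the remaining subspace gains a factor $2^{-\ell}$, which can offset exponential growth in $T$.

\begin{lemma}[Propagation]\label{lem:cone}
In the setting of Lemma~\ref{lem:scalar}, let $B\ge2a$ bound $\norm{\Xb_t}$ and $\norm{\Yb_t}$ for all $t\le T$, and put $Q=1+H(5B^2+1)$. For every unit vector $v\in\cU_{T+1}$,
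\[
\norm{\Rb_Tv-q_T(\Sm)v}\le\sigma e^{2u}\,2^{-\ell}\,Q^{T+1}.
\]
\end{lemma}

Lemma~\ref{lem:norm} bounds $Q$ independently of $c$. Choosing $\ell$ accordingly gives the estimate behind all three theorems.

\begin{proposition}[Residual bound]\label{prop:residual}
Consider a $\rho$-tame run under Assumption~\ref{asm}, and let $a,u$ be as in Lemma~\ref{lem:scalar}, with $\theta\le1$. Suppose that at least $r_0$ eigenvalues $\zeta\le a/2$ of $\Sm$ satisfy $|q_T(\zeta)|\ge g\sigma$, where $0<g\le1$. Then
\[
\frob{\Rb_T}^2\ge(r_0-r_1)(0.9\,g\sigma)^2,\qquad\text{where }r_1=CT^2\bigl(1+u+\log(N/g)\bigr).
\]
\end{proposition}

To finish, take $a=4c/K$. If a run is shorter than the theorems allow, \eqref{eq:H} makes $u$ a small multiple of $\log\frac1\epsilon$. An analytic function with $|q_T(0)|=\sigma$ and $|q_T|\le\sigma e^{2u}$ on the disc cannot then be very small on all of $[a/4,a/2]$. By Proposition~\ref{prop:sketch}(ii), many eigenvalues of $\Sm$ lie where it is not small, and Proposition~\ref{prop:residual} applies. Appendix~\ref{app:main} carries this out.

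\begin{remark}
Tameness is used only through the conclusion of Lemma~\ref{lem:norm}. Our lower bounds therefore also hold for step sizes of unbounded range, such as schedules that decay to zero, if $\bar\eta\norm\Ab$ and $\bar\eta\max_{t\le T}\norm{\Zb_t}^2$ are at most $12\rho$.
\end{remark}

\section{Extension to Arbitrary Initialization Scale}\label{sec:scale}
A smaller $c$ permits a larger step size and lets the small singular values of $\Xb$ grow, so one may hope for faster rates outside the regime \eqref{eq:scale}. The same tools limit the possible gain.

\begin{theorem}\label{thm:scale}
Let Assumption~\ref{asm} hold with $r\ge C_0\kappa^5$. With probability at least $1-2e^{-\sqrt r/2}$, the following holds for all $c>0$ and $\rho\ge1$. Every $\rho$-tame run with $\frob{\Rb_T}\le\frac12\frob\Ab$ has
\[
\rho\,T^p\ge c_0\min\{\kappa^2,\ \kappa+c^2\},
\]
where $p=1$ for GD and $p=2$ for general runs of \eqref{eq:method}.
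\end{theorem}

For $\rho=1$, halving the residual thus takes $\Omega(\kappa)$ steps of GD or $\Omega(\sqrt\kappa)$ steps with momentum, at every scale. Any improvement over the orders $\kappa^2$ and $\kappa$ on this instance requires $c^2=o(\kappa^2)$. We do not prove that Theorem~\ref{thm:scale} is tight for such $c$.

\begin{remark}
A two-layer linear network with identity input matrix has the loss \eqref{eq:MF}. With $\Ab=\Ib$, the initializations in Corollaries 1 and 3 of \citet{xu2024} both reduce to \eqref{eq:init}. Theorem~\ref{thm:NAG} with $\kappa=1$ then shows that the width factors in those two corollaries cannot be removed by $O(1)$-tame runs.
\end{remark}

\section{Conclusion and Future Work}
The GD and NAG rates of \citet{xu2024} are tight in the condition number, the width factor and the accuracy. For runs that stop at a stable point, neither an unstable phase nor a momentum schedule improves them in the worst case. Within \eqref{eq:method} and \eqref{eq:scale}, such a run can beat NAG by a factor $s$ only if its step size varies by a factor $\Omega(s^2)$.

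Our instances need polynomially large rank, and we have not optimized the exponent. In particular, the argument does not decide whether an unstable phase helps at fixed rank, and it does not give the full factor $k=r$ when $d=r$. Linear networks with ill-conditioned inputs would need a substitute for Lemma~\ref{lem:step}.

\appendix

\section{Singular Value Bounds}
We use the Gaussian case of a published estimate.

\begin{proposition}[{\citealp[Theorem 1.2]{gotze2010}}]\label{prop:GT}
Let $\Gb\in\RR^{r\times d}$ have i.i.d.\ $\mathcal N(0,1/d)$ entries, with $y=r/d\in(1/2,1]$. Let $D$ be the Kolmogorov distance between the empirical spectral distribution of $\Gb\Gb^\top$ and the Marchenko--Pastur law with ratio $y$. Then $\mathbb ED\le Cd^{-1/2}$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:sketch}]
Take $\Gb=\Vb^\top\bPhi$, so that $\bOmega^2=\Gb\Gb^\top$. The variable $d\norm{\bOmega e_1}^2$ is chi-squared with $d$ degrees of freedom, so $\norm{\bOmega e_1}^2<1/2$ has probability at most $e^{-d/16}\le e^{-\sqrt r/2}$. The first row of $c\bSigma\bOmega$ has norm $c\norm{\bOmega e_1}$, which gives (i).

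By Cauchy interlacing, changing one row of $\Gb$ changes $D$ by at most $1/r$. Proposition~\ref{prop:GT} gives $\mathbb ED\le r^{-1/4}/2$. By McDiarmid's inequality, $D\le r^{-1/4}$ with probability at least $1-e^{-\sqrt r/2}$.

In terms of singular values, the Marchenko--Pastur law is supported on $[\phi_-,\phi_+]$, where $\phi_\pm=1\pm\sqrt y$. Since $\phi_+\le2$, (iii) follows. For $\phi\in[1/k,1]$ we have $\phi_-=(1-y)/\phi_+\le\phi/\phi_+$. Using $\phi_+>1.7$, the density at $\phi$ is
\[
\frac{\sqrt{(\phi_+^2-\phi^2)(\phi^2-\phi_-^2)}}{\pi y\phi}\ge\frac{\phi_+-1/\phi_+}{\pi}\ge\frac13.
\]
This gives (ii).
\end{proof}

\section{Missing Proofs for Section~\ref{sec:step}}
\subsection{Proof of Lemma~\ref{lem:step}}
\begin{proof}
Replacing $(\Zb,\Ab)$ by $(\sqrt\eta\Zb,\eta\Ab)$, we may take $\eta=1$. Put $\Lambda=\norm\Zb^2\ge6$ and $\alpha=\norm\Ab$. We may assume $\Lambda>5\alpha$, since otherwise the claim is trivial. With $\Zb=(\Xb,\Yb)$ and $\Rb=\Xb\Yb^\top-\Ab$, define
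\[
\Gb=\Zb\Zb^\top,\quad
\Jb=\begin{pmatrix}\Ib&0\\0&-\Ib\end{pmatrix},\quad
\cR=\begin{pmatrix}0&\Rb\\\Rb^\top&0\end{pmatrix},\quad
\cA=\begin{pmatrix}0&\Ab\\\Ab^\top&0\end{pmatrix}.
\]
The new point is $\Zb'=(\Ib-\cR)\Zb$. Moreover, $\cR\Jb=-\Jb\cR$ and $\Jb\Gb\Jb=\Gb-2\cR-2\cA$. Let $\psi$ be a unit vector with $\Gb\psi=\Lambda\psi$, and put $h=\cR\psi$. We test $\Zb'$ once from each side.

On the right, the unit vector $v=\Zb^\top\psi/\sqrt\Lambda$ has $\Zb'v=\sqrt\Lambda(\psi-h)$. Hence
\begin{align}\label{eq:test1}
\norm{\Zb'}^2\ge\Lambda-2\Lambda\psi^\top h+\Lambda\norm h^2.
\end{align}
On the left, $\Zb'^\top\Jb\psi=\Zb^\top\Jb(\psi+h)$. Since $\Jb\Gb\Jb\succeq0$ and $\Jb\Gb\Jb\psi=\Lambda\psi-2h-2\cA\psi$,
\begin{align}
\norm{\Zb'}^2&\ge(\psi+h)^\top\Jb\Gb\Jb(\psi+h)\ge(\psi+2h)^\top(\Lambda\psi-2h-2\cA\psi)\nonumber\\
&\ge\Lambda+2(\Lambda-1)\psi^\top h-4\norm h^2-2\alpha-4\alpha\norm h.\label{eq:test2}
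\end{align}
Average \eqref{eq:test1} and \eqref{eq:test2} with weights $1-w$ and $w$, where $w=\Lambda/(2\Lambda-1)\le6/11$. Because $(1-w)\Lambda=w(\Lambda-1)$, the terms in $\psi^\top h$ cancel, leaving
\[
\norm{\Zb'}^2\ge\Lambda+w\bigl((\Lambda-5)\norm h^2-4\alpha\norm h-2\alpha\bigr)\ge\Lambda-w\Bigl(2\alpha+\frac{4\alpha^2}{\Lambda-5}\Bigr).
\]
Finally, $\Lambda-5\ge\Lambda/6>5\alpha/6$, so the subtracted term is at most $\frac6{11}\cdot\frac{34}5\alpha\le5\alpha$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:norm}}
\begin{proof}
Put $\alpha=\norm\Ab$ and $b=12\rho/\bar\eta$. The Hessian form of $f$ in the direction $(\Mb_1,\Mb_2)$ is
\begin{align}\label{eq:hessian}
\frob{\Mb_1\Yb^\top+\Xb\Mb_2^\top}^2+2\langle\Rb,\Mb_1\Mb_2^\top\rangle.
\end{align}
Taking $\Mb_1=0$ or $\Mb_2=0$ shows that the sharpness is at least $\norm\Xb^2$ and at least $\norm\Yb^2$. Taking $\Mb_i=v_ie_1^\top/\sqrt2$, where $(v_1,v_2)$ is a top singular pair of $\Rb$, shows that it is at least $\norm\Rb$. At $\Wb_T$ the sharpness is at most $b/2$. Therefore $\norm{\Wb_T}^2\le b$ and $\alpha\le\norm{\Rb_T}+\norm{\Xb_T}\norm{\Yb_T}\le b$. The latter is the first claim.

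Let $a_t=\norm{\Zb_t}^2$ and $\delta_t=a_t-a_{t-1}$. By convexity, for $\nu\ge0$,
\begin{align}\label{eq:convex}
\norm{(1+\nu)\Mb_1-\nu\Mb_2}^2\ge(1+\nu)\norm{\Mb_1}^2-\nu\norm{\Mb_2}^2.
\end{align}
In particular, $\norm{\Wb_t}^2\ge a_t+\gamma_t\delta_t$. With $1+\nu=(1+\beta_t)/(1+\gamma_t)\in[1,2]$, the update reads
\[
\Zb_{t+1}=(1+\nu)\Bigl(\Wb_t-\frac{\eta_t}{1+\nu}\nabla f(\Wb_t)\Bigr)-\nu\Zb_{t-1}.
\]
The step size in parentheses is at least $\bar\eta/(2\rho)=6/b$. So whenever $t<T$ and $\norm{\Wb_t}^2\ge b$, Lemma~\ref{lem:step} and \eqref{eq:convex} give $a_{t+1}\ge(1+\nu)(a_t+\gamma_t\delta_t-5\alpha)-\nu a_{t-1}$, and hence
\begin{align}\label{eq:delta}
\delta_{t+1}\ge\beta_t\delta_t-10\alpha.
\end{align}

Let $s$ maximize $a_t$ over $0\le t\le T$, so that $\delta_s\ge0$. Suppose that $a_s>b+20\alpha T^p$. For $p=2$, induction on $j\le T-s$ using \eqref{eq:delta} gives $\delta_{s+j}\ge-10\alpha j$ and
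\[
\norm{\Wb_{s+j}}^2\ge a_s-5\alpha j(j+1)-10\alpha j\ge a_s-20\alpha j^2>b.
\]
For GD, the same induction gives $\norm{\Wb_{s+j}}^2=a_{s+j}\ge a_s-10\alpha j>b$. In both cases $j=T-s$ contradicts $\norm{\Wb_T}^2\le b$.
\end{proof}

\section{Missing Proofs for Sections~\ref{sec:slow} and~\ref{sec:scale}}
\subsection{Auxiliary Lemma}
Each increment $\Zb_i-\Zb_{i-1}$ with $i>s$ contains $-\nabla f(\Wb_s)$ with a coefficient in $[0,\bar\eta]$. For GD only $i=s+1$ contributes. Unrolling \eqref{eq:method} therefore gives, for $t\le T$,
\begin{align}\label{eq:unroll}
\Wb_t=\Wb_0-\sum_{s<t}h_{t,s}\nabla f(\Wb_s),\qquad0\le h_{t,s}\le2\bar\eta(t-s)^{p-1},\qquad\sum_{s<t}h_{t,s}\le H.
\end{align}
The numbers $h_{t,s}$ depend only on the parameters, so the scalar run has the same ones.

\begin{lemma}\label{lem:gronwall}
Let $b,\lambda\ge0$ and $T'\le T$. If $0\le a_t\le b+\lambda\sum_{s<t}h_{t,s}a_s$ for all $t\le T'$, then $a_t\le b\exp((H\lambda)^{1/p})$ for all $t\le T'$.
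\end{lemma}
\begin{proof}
Put $\omega=(2\bar\eta\lambda)^{1/p}$, so that $\omega T=(H\lambda)^{1/p}$. The bound $a_t\le be^{\omega t}$ follows by induction from
\[
\omega^p\sum_{s<t}(t-s)^{p-1}e^{\omega s}\le e^{\omega t}-1.
\]
For $p=1$, this holds because $\omega\le e^\omega-1$. For $p=2$, substitute $\omega^2\le e^\omega-2+e^{-\omega}$. The sum then telescopes to $e^{\omega t}-1-t(1-e^{-\omega})$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:scalar}}
\begin{proof}
By \eqref{eq:unroll},
\begin{align}\label{eq:scalar}
x_t=\zeta-\sum_{s<t}h_{t,s}(x_sy_s^2-\sigma y_s),\qquad y_t=-\sum_{s<t}h_{t,s}(y_sx_s^2-\sigma x_s).
\end{align}
Suppose that $|x_s|\le2a$ for all $s\le t$, as is true for $t=0$. Lemma~\ref{lem:gronwall} with $b=2a\sigma H$ and $\lambda=4a^2$ gives $|y_s|\le2a\sigma He^u\le a\theta$ for $s\le t$. Hence $|q_s+\sigma|=|x_sy_s|\le\sigma u^pe^u$. Since $1+u^p\le e^u$ for $p\in\{1,2\}$, we also get $|q_s|\le\sigma e^{2u}$. If $t<T$, then
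\[
|x_{t+1}-\zeta|\le H\max_{s\le t}|q_sy_s|\le H\sigma e^{2u}\cdot a\theta\le a\theta.
\]
Thus $|x_{t+1}|\le2a$, and the induction continues.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cone}}
\begin{proof}
Let $\bPi$ be the orthogonal projector onto $\cE$, and put $\bar\Xb_t=x_t(\Sm)\bPi$ and $\bar\Yb_t=y_t(\Sm)\bPi$. These matrices are symmetric, commute, and have norm at most $2a\le B$. Call $\Xb_t,\Xb_t^\top,\Yb_t,\Yb_t^\top$ the \emph{factors at time $t$}. For a factor $\Mb$, let $\bar\Mb$ be the corresponding one of $\bar\Xb_t,\bar\Yb_t$. Let $\Delta_t$ be the largest value of $\norm{(\Mb-\bar\Mb)v}$ over the factors at time $t$ and the unit vectors $v\in\cU_t$.

If $v\in\cU_0$, then $v$ and $\Sm v$ are orthogonal to $e_1$, so \eqref{eq:reduced} gives $\Xb_0v=\Xb_0^\top v=\Sm v$. Thus $\Delta_0=0$.

\emph{Polynomial approximation.} Put $\xi=a\theta2^{-\ell}$. By Cauchy's estimate, a polynomial bounded by $b$ on $|\zeta|\le a$ differs from its degree-$\ell$ truncation by at most $b2^{-\ell}$ on $|\zeta|\le a/2$. By Lemma~\ref{lem:scalar}, this applies to $x_s-\zeta$ and $y_s$ with $b=a\theta$. It applies to $x_s^2-\zeta^2$, $x_sy_s$ and $y_s^2$ with $b=3a^2\theta$. A polynomial in $\Sm$ of degree at most $\ell$ maps $\cU_{s+1}$ into $\cU_s$, and $\ell\ge2$. Hence, for factors $\Mb_1,\Mb_2$ at time $s\le T$ and a unit vector $v\in\cU_{s+1}$,
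\begin{align}\label{eq:dist}
\dist(\bar\Mb_1v,\cU_s)\le\xi,\qquad\dist(\bar\Mb_1\bar\Mb_2v,\cU_s)\le3a\xi.
\end{align}
Splitting an arbitrary vector $w$ along $\cU_s$ and its orthogonal complement also gives
\begin{align}\label{eq:split}
\norm{(\Mb_1-\bar\Mb_1)w}\le\Delta_s\norm w+2B\dist(w,\cU_s).
\end{align}

\emph{Comparing gradients.} The blocks of $\nabla f(\Wb_s)$ are $\Xb_s\Yb_s^\top\Yb_s-\bSigma\Yb_s$ and $\Yb_s\Xb_s^\top\Xb_s-\bSigma\Xb_s$. Each block, and each transposed block, is a product of three factors minus a term $\bSigma\Mb$ or $\Mb\bSigma$. Fix a unit vector $v\in\cU_{s+1}$. For the product, write
\begin{align*}
(\Mb_1\Mb_2\Mb_3-\bar\Mb_1\bar\Mb_2\bar\Mb_3)v
&=\Mb_1\Mb_2(\Mb_3-\bar\Mb_3)v+\Mb_1(\Mb_2-\bar\Mb_2)\bar\Mb_3v\\
&\quad+(\Mb_1-\bar\Mb_1)\bar\Mb_2\bar\Mb_3v.
\end{align*}
By \eqref{eq:dist} and \eqref{eq:split}, its norm is at most $3B^2\Delta_s+2B^2\xi+6aB\xi\le5B^2(\Delta_s+\xi)$. The matrix $\bSigma-\sigma\Ib$ has norm at most one and vanishes on $\cU_s$. So the remaining terms satisfy
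\[
\norm{(\bSigma\Mb-\sigma\bar\Mb)v}\le\Delta_s+\xi,\qquad\norm{(\Mb\bSigma-\sigma\bar\Mb)v}\le\Delta_s.
\]

\emph{Summing the errors.} Evaluate \eqref{eq:scalar} at $\Sm$ and subtract it from the blocks of \eqref{eq:unroll} and from their transposes. Since $\cU_t\subseteq\cU_{s+1}$ for $s<t$,
\[
\Delta_t\le(5B^2+1)\sum_{s<t}h_{t,s}(\Delta_s+\xi).
\]
By induction, $\Delta_t+\xi\le\xi Q^t$. For a unit vector $v\in\cU_{T+1}$ we have $\bSigma v=\sigma v$, so
\[
\Rb_Tv-q_T(\Sm)v=\Xb_T(\Yb_T^\top-\bar\Yb_T)v+(\Xb_T-\bar\Xb_T)\bar\Yb_Tv.
\]
This has norm at most $2B(\Delta_T+\xi)\le2Ba\theta2^{-\ell}Q^T$. It remains to note that $2Ba\theta\le2HB^2\sigma e^{2u}\le Q\sigma e^{2u}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:residual}}
\begin{proof}
Let $M=\max_{t\le T}\norm{\Zb_t}^2$. Since $\norm{\Wb_t}\le3\sqrt M$, we may take $B=\max\{2a,3\sqrt M\}$. Lemma~\ref{lem:norm} gives $H\le24N$ and $HM\le24N+480\rho T^{2p}\le504N^2$. As $4Ha^2=u^p$, we get $Q\le C(N^2+u^p)$.

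Choose $\ell=\lceil\log_2(10e^{2u}Q^{T+1}/g)\rceil$. Then $\cU_{T+1}$ has codimension at most $2+(T+1)\ell\le r_1$ in $\cE$. It therefore meets the span of the $r_0$ given eigenvectors in a subspace of dimension at least $r_0-r_1$. Every unit vector $v$ in this subspace has $\norm{q_T(\Sm)v}\ge g\sigma$, so Lemma~\ref{lem:cone} gives $\norm{\Rb_Tv}\ge0.9\,g\sigma$. Summing squares over an orthonormal basis proves the claim.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:GD} and~\ref{thm:NAG}}\label{app:main}
We use the two-constants theorem \citep[Section 4.3]{ransford1995} in the following form. There is a universal $\omega_0\in(0,1)$ such that, for every polynomial $q$ and every $a>0$,
\begin{align}\label{eq:two}
|q(0)|\le\Bigl(\max_{[a/4,a/2]}|q|\Bigr)^{\omega_0}\Bigl(\max_{|\zeta|\le a}|q|\Bigr)^{1-\omega_0}.
\end{align}
Here $\omega_0$ is the harmonic measure at $0$ of the slit $[1/4,1/2]$ in the unit disc.

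\begin{proof}
Work on the event of Proposition~\ref{prop:sketch}. Put
\[
\lambda=\log\tfrac1\epsilon,\qquad\nu=\epsilon^{1/8},\qquad k'=\min\{k,1/\epsilon\}\ge2,\qquad a=4c/K.
\]
It suffices to show that a $\rho$-tame run with $N\le c_0K^2\lambda^p$ has $\frob{\Rb_T}>\epsilon\frob\Ab$. Eigenvalues of $\Sm$ in $[a/4,a/2]$ correspond to eigenvalues of $\bOmega$ in $[1/k',2/k']\subseteq[1/k,1]$. Also $r^{-1/4}\le C_0^{-1/4}\nu^2/k'$. By Proposition~\ref{prop:sketch}(ii), every subinterval of $[a/4,a/2]$ of length $\nu^2a/8$ therefore contains at least
\begin{align}\label{eq:count}
r\Bigl(\frac{\nu^2}{6k'}-2r^{-1/4}\Bigr)\ge\frac{r\nu^2}{12k'}=:r_0
\end{align}
eigenvalues of $\Sm$. Note that $r_0\ge C_0K^5\epsilon^{-3/4}/12\ge2$.

\emph{Step 1: the hypothesis of Lemma~\ref{lem:scalar}.} Since $\dim\cE\ge2$, some unit vector $v\in\cE$ is orthogonal to $e_1$. For this vector, $\sigma_r(\Xb_0)\le\norm{\Xb_0^\top v}=\norm{\Sm v}\le2c/K$. By \eqref{eq:scale},
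\[
4c^2/K^2\ge\frob\Ab\ge\sqrt r/\kappa\ge\sqrt{C_0/\epsilon}.
\]
Hence $N/c^2\le4\lambda^2\sqrt{\epsilon/C_0}\le\nu/192$ for large $C_0$. In particular $c^2\ge80T^p$, and \eqref{eq:H} gives
\[
H\le96N/c^2\le\nu/2,\qquad u^p=64Hc^2/K^2\le6144\,c_0\lambda^p.
\]
Take $c_0\le(\omega_0/16)^2/6144$. Then $u\le\omega_0\lambda/16$, so $e^{2u}\le e^{2u/\omega_0}\le1/\nu$. It follows that $\theta=2H\sigma e^{2u}\le1$.

\emph{Step 2: the scalar residual.} By Lemma~\ref{lem:scalar}, $|q_T|\le\sigma e^{2u}$ on $|\zeta|\le a$. Since $|q_T(0)|=\sigma$, \eqref{eq:two} gives
\[
\max_{[a/4,a/2]}|q_T|\ge\sigma e^{-2u/\omega_0}\ge\sigma\nu.
\]
Cauchy's estimate gives $|q_T'|\le2\sigma/(\nu a)$ on $[a/4,a/2]$. Thus $|q_T|\ge\sigma\nu/2$ on a subinterval of length $\nu^2a/8$ adjacent to the maximizer. By \eqref{eq:count}, Proposition~\ref{prop:residual} applies with $g=\nu/2$.

\emph{Step 3: the matrix residual.} We have $T\le K^2\lambda$ and $N\le K^2\lambda^2$. So $r_1\le CK^5\lambda^3\le r_0/2$ for large $C_0$. Since $r\ge\kappa^2$, we also have $\frob\Ab^2\le2r\sigma^2$. Therefore
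\[
\frob{\Rb_T}^2\ge\frac{r\nu^2}{24k'}(0.45\,\nu\sigma)^2\ge\frac{\nu^4}{240k'}\frob\Ab^2\ge\frac{\epsilon^{3/2}}{240}\frob\Ab^2>\epsilon^2\frob\Ab^2,
\]
where the last step uses $\epsilon\le10^{-5}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:scale}}
\begin{proof}
Work on the event of Proposition~\ref{prop:sketch}, and suppose $N\le c_0\min\{\kappa^2,\kappa+c^2\}$ with $c_0\le1/160$. Take $a=4c\sigma$, so that $u^p=64Hc^2/\kappa^2$. We apply \eqref{eq:H} in two cases.

If $c^2<80T^p$, then $c^2\le80N$, so $N\le c_0\kappa+N/2$ and $N\le2c_0\kappa$. The bound $H\le24N$ gives $H\sigma\le48c_0$ and $Hc^2/\kappa^2\le7680c_0^2$.

If $c^2\ge80T^p$, then $H\le96N/\max\{1,c^2\}$. This gives $H\sigma\le192c_0$ and $Hc^2/\kappa^2\le96c_0$.

For small $c_0$, both cases yield $\theta\le1$ and $u^pe^u\le0.1$. By Lemma~\ref{lem:scalar}, $|q_T|\ge0.9\sigma$ on $[0,a/2]$. By Proposition~\ref{prop:sketch}(iii), Proposition~\ref{prop:residual} applies with $g=0.9$ and $r_0=r-r^{3/4}$. Since $T\le N\le\kappa^2$, we have $r_1\le C\kappa^5$, so $r_0-r_1\ge0.9r$ for large $C_0$. Therefore
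\[
\frob{\Rb_T}^2\ge0.9r(0.81\sigma)^2>r\sigma^2/2\ge\frob\Ab^2/4.\qedhere
\]
\end{proof}

\section{Missing Proof for the Upper Bounds}\label{app:upper}
We use the standard potential inequality for NAG \citep[see][Section 5]{bansal2019}. Let $\varphi$ be $\frac1\eta$-smooth and $\mu'$-strongly convex with minimizer $z^*$, and let $\chi=(\eta\mu')^{-1/2}$ and $\beta=\frac{\chi-1}{\chi+1}$. From any pair $(z_t,z_{t-1})$, one NAG step multiplies
\[
\varphi(z_t)-\varphi(z^*)+\tfrac{\mu'}2\norm{z_t+(\chi-1)(z_t-z_{t-1})-z^*}^2
\]
by at most $1-1/\chi$.

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
The change of coordinates in Section~\ref{sec:sketch} works for every $\Ab$ of rank $r$, so take all matrices to be $r\times r$. Put $\alpha=\frob\Ab$, $\tau=\alpha/\mu\le1/C_0$ and $\vartheta=1-\frac1{4\Theta}$. Let $\Yb_t'$ be the lower block of $\Zb_t$, and put $\Mb_t=\Yb_t'+(\chi-1)(\Yb_t'-\Yb_{t-1}')$. Define $E_t(\Xb)\ge0$ by
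\[
E_t(\Xb)^2=\frob{\Xb\Yb_t'^\top-\Ab}^2+\frac\mu4\frob{\Mb_t-\Ab^\top\Xb^{-\top}}^2,
\]
omitting the second term for GD.

Suppose $\norm{\Xb_t-\Xb_0}\le\sqrt\mu/2$. Then the singular values of $\Xb_t$ lie in $[\frac12\sqrt\mu,\frac32\sqrt L]$, so $f(\Xb_t,\cdot)$ is $4L$-smooth and $\frac\mu4$-strongly convex. The lower block takes an exact GD or NAG step on this function. Hence
\begin{align}\label{eq:frozen}
E_{t+1}(\Xb_t)\le\Bigl(1-\frac1{2\Theta}\Bigr)E_t(\Xb_t),\qquad\frob{\Rb_t}\le2E_t(\Xb_t).
\end{align}
For GD, the first bound follows from $\norm{\Ib-\eta\Xb_t\Xb_t^\top}\le1-\chi^{-2}$, and the second is trivial. For NAG, the first follows from the potential inequality. The second follows from $\Yb_t=(\chi\Yb_t'+\Mb_t)/(\chi+1)$ and $\norm{\Xb_t}/\chi\le\sqrt\mu/2$.

We show by induction that $\norm{\Xb_t-\Xb_0}\le\sqrt\mu/2$ and $E_t(\Xb_t)\le2\alpha\vartheta^t$. Both hold at $t=0$. Assume them up to time $t$. By \eqref{eq:frozen}, for $s\le t$ we have $\frob{\Rb_s}\le4\alpha\vartheta^s$, and both $\frob{\Yb_s}$ and $\frob{\Yb_{s+1}'}$ are at most $10\alpha/\sqrt\mu$. Since $\eta=4/(\mu\chi^2)$,
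\[
\eta\norm{\Rb_s\Yb_s}\le160\,\tau^2\sqrt\mu\,\vartheta^s/\chi^2.
\]
For NAG these terms accumulate with geometric weights, and $\sum_{i\le s}\beta^{s-i}\vartheta^i\le2\chi\vartheta^s$. For both methods we obtain
\[
\norm{\Xb_{s+1}-\Xb_s}\le C\tau^2\sqrt\mu\,\vartheta^s/\Theta\qquad(s\le t).
\]
Summing gives $\norm{\Xb_{t+1}-\Xb_0}\le4C\tau^2\sqrt\mu\le\sqrt\mu/2$ for large $C_0$. Consequently $\norm{\Xb_{t+1}^{-1}-\Xb_t^{-1}}\le\frac4\mu\norm{\Xb_{t+1}-\Xb_t}$, and
\[
E_{t+1}(\Xb_{t+1})\le E_{t+1}(\Xb_t)+\frac{12\alpha}{\sqrt\mu}\norm{\Xb_{t+1}-\Xb_t}\le2\alpha\vartheta^t\Bigl(1-\frac1{2\Theta}+\frac{6C\tau^2}\Theta\Bigr)\le2\alpha\vartheta^{t+1}.
\]
This closes the induction, and \eqref{eq:frozen} gives the stated rate. By \eqref{eq:hessian}, the sharpness at $\Wb_t$ is at most $\norm{\Xb_t}^2+\norm{\Yb_t}^2+\norm{\Rb_t}\le4L=1/\eta$, so the run is $1$-tame.
\end{proof}

\end{document}
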